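\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Input Energy Needed to Learn an Unstable Continuous-Time Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much control energy is needed to identify a fully actuated, $p$-dimensional, continuous-time stochastic linear system from one trajectory of unrestricted length. Normalize the noise and the norm of the dynamics matrix, and let $h\geq1$ bound the sum of the real parts of the unstable eigenvalues. We prove that operator-norm accuracy $\varepsilon$ requires energy of order $hp/\varepsilon^2$ in the worst case, for every feedback policy, every estimator, and every horizon. An explicit adaptive controller attains this bound up to a constant factor and an additive term that is polynomial in $p$ and independent of $\varepsilon$. Thus, the quantity that sets the least power needed to stabilize a known system also sets the least energy needed to learn an unknown one. Without feedback, the least energy is of order $p^2/\varepsilon^2$, even if only two eigenvalues are unstable. The proofs use an exact posterior distribution on a Grassmannian, and a data-driven certificate of low control power derived from Bode's integral.
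\end{abstract}

\section{Introduction}

A stable linear system driven by nondegenerate noise can be identified without any input. The noise excites all the modes, and a long enough record gives any desired accuracy. For an unstable system, an experimenter has several options: apply a large probing signal, stabilize the system and pay for the control, or let the state grow and try to exploit the growth. This paper asks which option is the cheapest, and what it costs.

The question comes from the work of Sadeghi Hafshejani and Shirani Faradonbeh \cite{source}. They drive a $p$-dimensional continuous-time system with white noise of magnitude $\kappa$. For unstable dynamics, they bound the squared error of least squares by a quantity of order $p/\kappa^2$, which does not vanish as the trajectory gets longer. They therefore compensate for instability by increasing $\kappa$, while pointing out that large inputs are undesirable. Their later stabilization guarantee also needs an input variance above a threshold that does not decrease with time \cite{followup}. These are sufficient conditions for particular methods. They do not say whether instability forces every method to spend energy, or how the necessary energy depends on the degree of instability.

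It is known that least squares is inconsistent for discrete-time systems having an explosive eigenvalue with two independent eigenvectors \cite{nielsen,phillips,sarkar}. Nielsen \cite{nielsen} and Phillips and Magdalinos \cite{phillips} explain why: only one direction of the eigenspace explodes, and the remaining directions behave like a stationary process. Our hard instances are built on this observation. When the unstable eigenvalues are distinct, least squares is consistent without input, both in discrete time \cite{ftm,sarkar} and in continuous time \cite{basak}. These guarantees depend on the individual system, and they do not measure what an input can achieve.

Minimizing the input subject to a required accuracy is known as least costly identification \cite{bombois}, and is classically treated through asymptotic variances in a stable loop. Finite-sample limits of input design are available for stable discrete-time systems \cite{wagenmaker,ito} and for finite sets of models \cite{chatz}. Their lower bounds rest on the relative entropy between two systems. This grows without bound with the horizon, so it gives no information when time is free. It is also known that learning to \emph{stabilize} can be easier when few modes are unstable \cite{hu}. Our aim is different, since we estimate the entire matrix. We know of no earlier result that gives the minimax energy of identification as a function of instability.

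We show that the relevant measure of instability is
\begin{equation}\label{entropy}
\hh(A)=\sum_{i=1}^p\max\{\Re\lambda_i(A),0\}.
\end{equation}
This quantity appears in Bode's sensitivity integral \cite{looze} and in the least power needed for stabilization \cite{braslavsky}. In our normalization, keeping a known system stable takes power $2\hh(A)$, and learning a stable system to accuracy $\varepsilon$ takes time of order $p/\varepsilon^2$. Our main theorem says that, at high accuracy, the product of these two numbers is the minimax energy. In particular, letting the state explode saves no more than a constant factor in the worst case, however long one waits. Over the class $\hh(A)\leq h$, inputs that ignore the state cost more by a factor of order $p/h$.

Each half of the result has its own difficulty. The lower bound must cover policies that stabilize some modes, release others, and measure the exploding directions with exponential precision. For the upper bound, the eigenvalues of a non-normal matrix can be very sensitive. A perturbation of size $2^{-p}$ raises $\hh$ from zero to order $p$ for a nilpotent Jordan block. Hence, an initial estimate of polynomial accuracy in operator norm does not by itself yield a low-power controller.

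For the lower bound, we compute the posterior distribution exactly for a family of reflections. The exponentially large part of the data enters through a single vector, and we remove it by integrating by parts along the rotations that fix this vector. For the upper bound, we use a linear-quadratic regulator whose state weight is the inverse sample covariance matrix. We show through Bode's integral that, as soon as the determinant of that matrix stops growing quickly, the control power is at most of order $1+\hh(A)$.

Section \ref{formulation} states the problem and Section \ref{design} describes the experiments. The results are in Section \ref{results}. Section \ref{proofs} derives them from seven lemmas, which are proved in the appendices.

\paragraph*{Notation and Terminology}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the nuclear norm. Further, $\ip{A}{B}=\tr(A^\top B)$ and $[A,B]=AB-BA$, while $A^*$ is the conjugate transpose, $A^\dagger$ the Moore--Penrose inverse, and $\preceq$ the positive semidefinite order. Eigenvalues are counted with multiplicity, and are called unstable if their real part is positive. All projections are orthogonal, and $\Pi^\perp=I-\Pi$. The letters $c,C$ denote positive absolute constants that may change from line to line.

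\section{Problem Formulation}\label{formulation}

Let $p\geq3$. The state $X_t\in\R^p$ is observed continuously and satisfies
\begin{equation}\label{sde}
dX_t=(A_*X_t+U_t)\,dt+dW_t,\qquad X_0=0,
\end{equation}
where $W$ is a standard Wiener process and $A_*\in\R^{p\times p}$ is unknown.

\begin{assumption}\label{ass}
We have $\|A_*\|\leq1$.
\end{assumption}

An \emph{experiment with budget $\en$} consists of a finite horizon $T_0$, a policy, and an estimator. The policy gives $U_t$ as a progressively measurable function of the past states and of an independent random seed. On every path it must satisfy
\[
\int_0^{T_0}\|U_t\|^2dt\leq\en .
\]
By Girsanov's theorem, \eqref{sde} then has a weak solution that is unique in law \cite{karatzas}. The estimator $\widehat A$ is any measurable function of the seed and the trajectory. The experiment is \emph{open-loop} if $U$ depends on the seed only.

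Let $\mathcal A(h)=\{A\in\R^{p\times p}:\|A\|\leq1,\ \hh(A)\leq h\}$. The class $\mathcal A(p)$ is the whole unit ball. We define $\en_{\rm fb}(p,h,\varepsilon)$ as the infimum of the budgets of experiments for which
\[
\PP\big(\|\widehat A-A_*\|\leq\varepsilon\big)\geq 9/10\qquad\text{for all }A_*\in\mathcal A(h).
\]
The same infimum over open-loop experiments is $\en_{\rm ol}(p,h,\varepsilon)$. Neither the horizon nor the size of the state is charged for.

\begin{remark}\label{units}
Assumption \ref{ass} only fixes the unit of time. Suppose that $\|A_*\|\leq a$ and the noise is $\sigma\,dW_t$. Then $\sqrt a\,X_{t/a}/\sigma$ satisfies \eqref{sde} with matrix $A_*/a$, and the energy is divided by $\sigma^2$. In the original units, the rate $hp/\varepsilon^2$ reads $\sigma^2ahp/\varepsilon^2$. As in \cite{source}, the system is fully actuated. Known input and noise matrices $B$ and $D$ with $BB^\top\succ0$ and $DD^\top\succ0$ are removed by multiplying the state by $(DD^\top)^{-1/2}$. This preserves the spectrum. The results then hold with $\sigma^2=\|D\|^2/\lambda_{\min}(BB^\top)$ and with constants depending on the condition numbers of $BB^\top$ and $DD^\top$.
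\end{remark}

\section{Design of Inputs and Estimators}\label{design}

\subsection{Feedback Input}\label{fbdesign}
The policy uses only $p$ and $\varepsilon$. Let $C_1,C_2,C_3$ be sufficiently large absolute integer constants, fixed in this order, and put
\begin{equation}\label{params}
\begin{gathered}
\eta=\tfrac1{20},\quad K=4/\eta^2,\quad \gamma=p^{-5/2},\quad M=p^{C_1p},\quad \tau=20\gamma^{-1}\log M,\\
J=6C_1p^2,\quad L=C_2p^5,\quad \beta=\gamma L/(4K),\quad \ell=L+C_3p/\varepsilon^2 .
\end{gathered}
\end{equation}
Stage $j=0,1,\dots$ starts at time $t_j=jL$ and consists of the following steps.
\begin{enumerate}
\item Compute
\[
\overline V_j=\beta I+\int_0^{t_j}X_tX_t^\top dt,\qquad
\widehat A_j=\Big[\int_0^{t_j}(dX_t-U_tdt)X_t^\top\Big]\overline V_j^{-1},\qquad
Q_j=K\beta\,\overline V_j^{-1}.
\]
\item For $(\widehat A,Q)=(\widehat A_j,Q_j)$, let $P_j$ be the unique positive definite solution of the Riccati equation
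\begin{equation}\label{riccati}
(\widehat A+\gamma I)^\top P+P(\widehat A+\gamma I)-P^2+Q=0 .
\end{equation}
It exists because $Q\succ0$ and the input matrix is the identity.
\item Apply $U_t=-P_jX_t$ on $[t_j,t_{j+1})$.
\item End the search, and set $\nu=j$, if $j=J-1$ or if
\begin{equation}\label{test}
\det\overline V_{j+1}\leq(1+p)\det\overline V_j .
\end{equation}
\end{enumerate}
After the search, keep the gain $P_\nu$ for a further time $\tau+\ell$, and then stop.

The weight $Q_j$ penalizes the directions in which the model is still uncertain. As data accumulate, the weight decreases and the state is allowed to move further. Determinant tests of this kind are familiar in adaptive control \cite{ays}. Inverse covariance matrices also appear, with the opposite sign, in optimistic designs \cite{cohen}.

\subsection{Least Squares Estimator}
Let $\mathcal T=[t_{\nu+1}+\tau,\,t_{\nu+1}+\tau+\ell]$ be the last $\ell$ units of time. The output is
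\begin{equation}\label{ls}
\widehat A=\Big[\int_{\mathcal T}(dX_t-U_tdt)X_t^\top\Big]\Big[\int_{\mathcal T}X_tX_t^\top dt\Big]^\dagger .
\end{equation}

\subsection{Open-Loop Input}\label{oldesign}
White noise has infinite energy, so we use a band-limited version of the input of \cite{source}. Let $T_0=N=4p$. For $1\leq j\leq N$, let $\omega_j=2\pi(N+j)/N$ and $\varphi_j(t)=e^{i\omega_jt}/\sqrt N$, and let $g_j\in\mathbb C^p$ be independent standard complex Gaussian vectors. For some $\kappa\geq1$, apply
\[
U_t=2\kappa\,\Re\sum_{j=1}^Ng_j\varphi_j(t).
\]
Let $\mathbf X$ and $\mathbf Y$ be the $p\times N$ matrices with columns $\int_0^N\overline{\varphi_j}X_tdt$ and $\int_0^N\overline{\varphi_j}(dX_t-U_tdt)$, respectively. The estimate is $\Re(\mathbf Y\mathbf X^\dagger)$.

\section{Main Results}\label{results}

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, for all $p\geq3$, $1\leq h\leq p$, and $0<\varepsilon\leq c$,
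\begin{equation}\label{fbrate}
c\,\frac{hp}{\varepsilon^2}\ \leq\ \en_{\rm fb}(p,h,\varepsilon)\ \leq\ C\min\Big\{\frac{hp}{\varepsilon^2}+p^8,\ \frac{p^2}{\varepsilon^2}\Big\},
\end{equation}
and
\begin{equation}\label{olrate}
c\,\frac{p^2}{\varepsilon^2}\ \leq\ \en_{\rm ol}(p,h,\varepsilon)\ \leq\ C\,\frac{p^2}{\varepsilon^2}.
\end{equation}
\end{theorem}

The two sides of \eqref{fbrate} agree up to an absolute constant whenever $\varepsilon\leq p^{-7/2}$, and for all $\varepsilon\leq c$ when $h$ is proportional to $p$. There are no logarithmic factors, and nothing depends on eigenvectors, spectral gaps, or Jordan blocks. Both lower bounds come from the following statement, which holds for every horizon.

\begin{theorem}\label{converse}
Let $2\leq m\leq(p+1)/2$, let $\Pi$ be a uniformly distributed projection of rank $m$, and let $A_*=2\Pi-I$. For every experiment with budget $\en$ and every $\varepsilon>0$,
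\[
\PP\big(\|\widehat A-A_*\|\leq\varepsilon\big)\leq C\varepsilon\sqrt{1+\frac{\en}{mp}} .
\]
If the experiment is open-loop, then $mp$ can be replaced with $p^2$.
\end{theorem}

The feedback policy does not need to know $h$. Its energy adapts to the true system.

\begin{theorem}\label{achieve}
Let $0<\varepsilon\leq1$. The policy of Section \ref{fbdesign} stops by time $C(p/\varepsilon^2+p^7)$. Under Assumption \ref{ass}, with probability at least $9/10$, the estimate \eqref{ls} and the input satisfy
\[
\|\widehat A-A_*\|\leq\varepsilon,\qquad
\int\|U_t\|^2dt\leq C\Big(\frac{(1+\hh(A_*))\,p}{\varepsilon^2}+p^8\Big).
\]
\end{theorem}

\begin{remark}\label{modes}
For $2\leq k\leq p$, Theorem \ref{main} also holds, with $k$ in place of $h$, for the class of matrices in the unit ball that have at most $k$ unstable eigenvalues. With two unstable eigenvalues, feedback thus reduces the energy at high accuracy by a factor of order $p$.
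\end{remark}

\begin{remark}\label{generic}
The hard instances have repeated eigenvalues, but the lower bounds of Theorem \ref{main} persist if success is required only for matrices with distinct eigenvalues. Hence, the consistency without input proved in \cite{basak} cannot be made uniform by any estimator.
\end{remark}

\section{Proofs of the Theorems and Auxiliary Lemmas}\label{proofs}

The first three lemmas concern Theorem \ref{converse}. Extend the experiment beyond $T_0$ with zero input, and define the observable processes
\begin{equation}\label{stats}
\begin{gathered}
dY_t=dX_t-X_tdt,\qquad v_t=\int_0^te^{-(t-s)}U_sds,\qquad y_T=X_T-v_T,\\
H_T=\int_0^T\big(v_t\,dY_t^\top+dY_t\,v_t^\top\big)-v_Tv_T^\top .
\end{gathered}
\end{equation}
Young's convolution inequality gives $\int_0^\infty\|v_t\|^2dt\leq\en$ on every path.

\begin{lemma}\label{posterior}
Given the seed and the trajectory on $[0,T]$, the density of $\Pi$ with respect to the uniform distribution is proportional to $\exp(\|\Pi y_T\|^2+\ip{\Pi}{H_T})$.
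\end{lemma}

The next lemma limits how concentrated such a distribution can be, regardless of the length of $y_T$. It is a small-ball variant of the van Trees inequality \cite{gill}.

\begin{lemma}\label{smallball}
Fix $y\neq0$ and a symmetric matrix $H$. Let the rank-$m$ projection $\Pi$ have density proportional to $\exp(\|\Pi y\|^2+\ip{\Pi}{H})$. Put $\Theta=I-yy^\top/\|y\|^2$ and
\[
\Gamma=\Gamma(\Pi,y)=(p-2)(\Theta\Pi+\Pi\Theta)+2\Theta\Pi\Theta-2\tr(\Theta\Pi)\,\Theta .
\]
Then $\ip{\Gamma}{\Pi}\geq0$ and $\E\ip{\Gamma}{H}\geq0$. For every fixed symmetric $\widehat\Pi$ and every $\rho>0$,
\[
\E\big[\ip{\Gamma}{\Pi}\one\{\|\Pi-\widehat\Pi\|_F\leq\rho\}\big]\leq2^{3/2}\rho\Big(\E\|\Gamma\|_F+\sqrt{2\,\E\ip{\Gamma}{H}}\Big).
\]
\end{lemma}

A weak feedback input could conceivably correlate with the stable part of the state over a very long time. The following bound, which does not involve $T_0$, limits this effect. The expectation includes the randomness of $\Pi$.

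\begin{lemma}\label{trace}
In the setting of Theorem \ref{converse},
\[
\limsup_{T\to\infty}\ \E\Big[-\int_0^Tv_t^\top dY_t\Big]\leq\frac pm\,(2\en+mp).
\]
\end{lemma}

We turn to the upper bounds. The next lemma is the self-normalized inequality of \cite{aps}, in the continuous-time form of \cite[Lemma 1]{source}.

\begin{lemma}\label{selfnorm}
Let $Z$ be a continuous adapted process in $\R^p$, let $V\succ0$ be deterministic, and put $\overline V_t=V+\int_0^tZ_sZ_s^\top ds$. With probability at least $1-\delta$, for all $t\geq0$,
\[
\Big\|\Big(\int_0^tdW_sZ_s^\top\Big)\overline V_t^{-1/2}\Big\|^2\leq8\log\frac{5^p\det(\overline V_t)^{1/2}}{\delta\det(V)^{1/2}} .
\]
\end{lemma}

Part (iii) of the following deterministic lemma is the certificate of low power.

\begin{lemma}\label{bode}
Let $\|A_*\|\leq1$. Call a pair $(\widehat A,Q)$ \emph{valid} if $0\prec Q\preceq KI$ and $(A_*-\widehat A)^\top(A_*-\widehat A)\preceq\eta^2Q$. For a valid pair, let $P\succ0$ solve \eqref{riccati} and put $F=A_*-P$.
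\begin{enumerate}
\item[(i)] We have $\|P\|\leq45$ and
\begin{equation}\label{lyap}
F^\top P+PF\preceq-2\gamma P-(1-\eta)P^2 .
\end{equation}
In particular, $\|F\|\leq46$ and all eigenvalues of $F$ have real part at most $-\gamma$.
\item[(ii)] If $(\widehat A',Q')$ is also valid and $Q'\preceq Q$, then its solution satisfies $P'\preceq2P$.
\item[(iii)] Let $\Sigma=\int_0^\infty e^{Ft}e^{F^\top t}dt$. If $\tr(Q\Sigma)\leq\gamma p$, then $\tr P\leq3\hh(A_*)+C_0$, where $C_0$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{mixing}
Let $\|F\|\leq46$, let all eigenvalues of $F$ have real part at most $-\gamma$, and define $\Sigma$ as above. Then $\|e^{Ft}\|\leq Me^{-\gamma t/2}$ for $t\geq0$, and $\Sigma\succeq I/92$. Suppose that $dZ_t=FZ_tdt+dW_t$, where $Z_0$ is deterministic and $\|Z_0\|\leq M^5$. For each $s>0$, with probability at least $1-2\cdot9^pe^{-cs/\tau}-1/M$,
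\[
\frac s2\,\Sigma\preceq\int_\tau^{\tau+s}Z_tZ_t^\top dt\preceq2s\,\Sigma .
\]
\end{lemma}

\begin{lemma}\label{openloop}
Under Assumption \ref{ass}, the estimate of Section \ref{oldesign} has error at most $C/\kappa$ with probability at least $0.95$.
\end{lemma}

\subsection{Proof of Theorem \ref{converse}}
Let $\widehat\Pi$ be a measurably chosen rank-$m$ projection nearest to $(\widehat A+I)/2$ in operator norm. If $\|\widehat A-A_*\|\leq\varepsilon$, then $\|\widehat\Pi-\Pi\|\leq\varepsilon$. In that case, the event
\[
\mathcal S=\{\|\widehat\Pi-\Pi\|_F\leq\rho\},\qquad\rho=\sqrt{2m}\,\varepsilon,
\]
occurs. For $T>T_0$ we have $y_T\neq0$ almost surely. Put $\Gamma_T=\Gamma(\Pi,y_T)$. We apply Lemmas \ref{posterior} and \ref{smallball} conditionally on the data, and average using Jensen's inequality:
\begin{equation}\label{finiteT}
\E\big[\ip{\Gamma_T}{\Pi}\one_{\mathcal S}\big]\leq4\sqrt m\,\varepsilon\Big(\E\|\Gamma_T\|_F+\sqrt{2\,\E\ip{\Gamma_T}{H_T}}\Big).
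\end{equation}

\emph{Step 1: letting $T\to\infty$.}
Since $A_*=I-2\Pi^\perp$, we have
\begin{equation}\label{dY}
dY_t=(U_t-2\Pi^\perp X_t)dt+dW_t,\qquad\Pi^\perp X_t=\Pi^\perp v_t+\zeta_t,
\end{equation}
where $\zeta_t=\int_0^te^{-(t-s)}\Pi^\perp dW_s$ satisfies $\E\|\zeta_t\|^2\leq p/2$. Moreover, $\|v_t\|\leq\sqrt{\en}\,e^{-(t-T_0)}$ for $t\geq T_0$. Hence $H_T$ converges in $L^1$ to $H=\int_0^\infty(v_tdY_t^\top+dY_tv_t^\top)$.

Next, $e^{-T}\Pi y_T$ converges almost surely to $\int_0^\infty e^{-t}\Pi(U_tdt+dW_t)$. Given $\Pi$ and the history up to $T_0$, this limit is a nondegenerate Gaussian vector in the range of $\Pi$, so it is almost surely nonzero. Since $\Pi^\perp y_T=\zeta_T$, the direction $y_T/\|y_T\|$ converges in probability to a unit vector $z$ with $\Pi z=z$. The uniformly bounded matrices $\Gamma_T$ therefore converge in probability to
\[
\Gamma=2(p-m)(\Pi-zz^\top)-2(m-1)\Pi^\perp .
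\]
We have $\ip{\Gamma}{\Pi}=2(m-1)(p-m)\geq mp/3$ and $\|\Gamma\|_F^2=4(m-1)(p-m)(p-1)\leq4mp^2$. The event $\mathcal S$ does not depend on $T$. So, writing $\mathcal I=\E\ip{\Gamma}{H}$, the limit of \eqref{finiteT} gives
\begin{equation}\label{success}
\PP(\mathcal S)\leq12\,\varepsilon\Big(2+\sqrt{\frac{2\,\mathcal I}{mp^2}}\Big).
\end{equation}

\emph{Step 2: bounding $\mathcal I$.}
The matrix $\Gamma'=\Gamma+2(m-1)I$ satisfies $\Gamma'=\Pi\Gamma'\Pi$ and $\|\Gamma'\|\leq2p$. Hence
\[
\mathcal I\leq2p\,\E\|\Pi H\Pi\|_1-2(m-1)\,\E\tr H .
\]
Let $\en_\Pi=\E\int\|\Pi U_t\|^2dt$. By \eqref{dY}, the matrix $\Pi H\Pi$ is the sum of
\[
\int_0^\infty\Pi v_t(\Pi U_t)^\top dt+\int_0^\infty\Pi v_t(\Pi\,dW_t)^\top
\]
and its transpose. Young's inequality gives $\int\|\Pi v_t\|^2dt\leq\int\|\Pi U_t\|^2dt$. Thus, the first integral has expected nuclear norm at most $\en_\Pi$. The second has rank at most $m$ and expected squared Frobenius norm at most $m\en_\Pi$. Consequently,
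\[
\E\|\Pi H\Pi\|_1\leq2\en_\Pi+2m\sqrt{\en_\Pi}\leq3\en_\Pi+m^2,
\]
and therefore
\begin{equation}\label{info}
\mathcal I\leq2p\,(3\en_\Pi+m^2)+4(m-1)\,\E\Big[-\int_0^\infty v_t^\top dY_t\Big].
\end{equation}
For a general policy, $\en_\Pi\leq\en$ and Lemma \ref{trace} give $\mathcal I\leq Cp(\en+mp)$.

For an open-loop policy, $U$ is independent of $(\Pi,W)$. Then $\en_\Pi\leq m\en/p$ and $\E[v_t^\top\zeta_t]=0$. By \eqref{dY}, the last expectation in \eqref{info} equals $\E\int v_t^\top(2\Pi^\perp v_t-U_t)dt\leq3\en$. So $\mathcal I\leq Cm(\en+p^2)$.

Substituting these two bounds into \eqref{success} proves the theorem.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{achieve}}
The duration is at most $JL+\tau+\ell\leq C(p^7+p/\varepsilon^2)$. Since $\tau\leq20C_1p^4$, we have $L/\tau\geq C_2p/(20C_1)$. Taking $C_1$ and then $C_2$ large, we ensure that, for all $p\geq3$,
\begin{equation}\label{choices}
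\begin{gathered}
\frac{12KJp}{\gamma^2M}\leq0.01,\qquad L\geq2\tau,\qquad 8\log(100\cdot5^pM^{3p})\leq\beta,\\
(J+1)\big(2\cdot9^pe^{-cL/(2\tau)}+1/M\big)\leq0.01 .
\end{gathered}
\end{equation}
Here $c$ is the constant of Lemma \ref{mixing}, and we used $\beta=C_2p^{5/2}/(4K)$.

Let $\G_j$ be the event that stage $j$ is run and the pairs $(\widehat A_i,Q_i)$ are valid for all $i\leq j$. These events decrease in $j$, and $\G_j$ is determined by the history $\mathcal F_{t_j}$. Since $\widehat A_0=0$ and $Q_0=KI$, the event $\G_0$ is sure. On $\G_j$, let $\Sigma_j$ be the matrix $\Sigma$ associated with $F=A_*-P_j$.

\emph{Step 1: a good event.}
By Lemmas \ref{bode}(i) and \ref{mixing}, on $\G_j$ and for $0\leq s\leq L$,
\[
\E\big[\|X_{t_j+s}\|^2\mid\mathcal F_{t_j}\big]\leq M^2e^{-\gamma s}\|X_{t_j}\|^2+pM^2/\gamma .
\]
As $M^2e^{-\gamma L}\leq1/2$, induction gives $\E[\one_{\G_j}\|X_{t_j}\|^2]\leq2pM^2/\gamma$. Hence $\E[\one_{\G_j}\|X_t\|^2]\leq3pM^4/\gamma$ on $[t_j,t_{j+1}]$. Each of the following statements fails with probability at most $0.01$.
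\begin{enumerate}
\item[(a)] $\sum_{j<J}\one_{\G_j}\int_{t_j}^{t_{j+1}}\|X_t\|^2dt\leq\beta M^5$.
\item[(b)] For every $j$ such that $\G_j$ occurs, $\|X_{t_j}\|$ and $\|X_{t_{j+1}}\|$ are at most $M^5$.
\item[(c)] For every $j$ such that $\G_j$ occurs and $\|X_{t_j}\|\leq M^5$, we have $\overline V_{j+1}-\overline V_j\succeq L\Sigma_j/4$. Moreover, if $\G_\nu$ occurs and $\|X_{t_{\nu+1}}\|\leq M^5$, then $V_{\mathcal T}=\int_{\mathcal T}X_tX_t^\top dt$ satisfies $\ell\Sigma_\nu/2\preceq V_{\mathcal T}\preceq2\ell\Sigma_\nu$.
\item[(d)] The bound of Lemma \ref{selfnorm} holds for $Z=X$, $V=\beta I$, and $\delta=0.01$.
\item[(e)] If $\G_\nu$ occurs, the bound of Lemma \ref{selfnorm} holds for the process restarted at the beginning of $\mathcal T$, with $V=\ell\Sigma_\nu$ and $\delta=0.01$.
\end{enumerate}
Indeed, (a) and (b) follow from Markov's inequality and \eqref{choices}. For (c), apply Lemma \ref{mixing} conditionally at the start of each stage with $s=L-\tau$, and at the stopping time $t_{\nu+1}$ with $s=\ell$. For (e), condition on the history at the beginning of $\mathcal T$. In Steps 2 and 3 we assume (a)--(e).

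\emph{Step 2: the search finds a low-power gain.}
Suppose that $\G_j$ occurs. By (a),
\begin{equation}\label{det}
\det(\overline V_{j+1}/\beta)\leq(1+M^5)^p\leq M^{6p}.
\end{equation}
We have
\[
A_*-\widehat A_{j+1}=\Big(\beta A_*-\int_0^{t_{j+1}}dW_tX_t^\top\Big)\overline V_{j+1}^{-1}.
\]
So (d), \eqref{det}, and \eqref{choices} give $\|(A_*-\widehat A_{j+1})\overline V_{j+1}^{1/2}\|\leq2\sqrt\beta$. Since $4\beta\overline V_{j+1}^{-1}=\eta^2Q_{j+1}$, the next pair is valid. By induction, $\G_\nu$ occurs.

The test \eqref{test} cannot fail in all $J$ stages. Otherwise $\det(\overline V_J/\beta)>(1+p)^J>M^{6p}$, contradicting \eqref{det}. Thus \eqref{test} holds for $j=\nu$. Using $\det(I+Z)\geq1+\tr Z$ for $Z\succeq0$, and then (c), we get
\[
p\geq\tr\big(\overline V_\nu^{-1}(\overline V_{\nu+1}-\overline V_\nu)\big)\geq\frac L4\tr(\overline V_\nu^{-1}\Sigma_\nu)=\frac1\gamma\tr(Q_\nu\Sigma_\nu).
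\]
By Lemma \ref{bode}(iii), the event $\G_*=\G_\nu\cap\{\tr P_\nu\leq3\hh(A_*)+C_0\}$ occurs.

\emph{Step 3: accuracy.}
By (c), we have $V_{\mathcal T}+\ell\Sigma_\nu\preceq3\ell\Sigma_\nu$ and $V_{\mathcal T}+\ell\Sigma_\nu\preceq3V_{\mathcal T}$. Hence (e) gives
\[
\Big\|\Big(\int_{\mathcal T}dW_tX_t^\top\Big)V_{\mathcal T}^{-1/2}\Big\|^2\leq24\log(100\cdot5^p3^{p/2})\leq100\,p .
\]
Also $V_{\mathcal T}\succeq\ell I/184$. Since $\widehat A-A_*=(\int_{\mathcal T}dW_tX_t^\top)V_{\mathcal T}^{-1}$, the squared error is at most $18400\,p/\ell$. This is at most $\varepsilon^2$ for large $C_3$.

\emph{Step 4: energy.}
Here we take expectations without conditioning on (a)--(e). Suppose that the gain $P$ of a valid pair is used for a time $s$, starting from a state $x$. By It\^o's formula and \eqref{lyap}, the drift of $X^\top PX$ is at most $-2\gamma X^\top PX-(1-\eta)\|U\|^2+\tr P$. Therefore
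\begin{equation}\label{drift}
\E[X_s^\top PX_s]\leq e^{-2\gamma s}x^\top Px+\frac{\tr P}{2\gamma},\qquad
\E\int_0^s\|U_t\|^2dt\leq2\,(x^\top Px+s\tr P).
\end{equation}
Let $b_j=\E[\one_{\G_j}X_{t_j}^\top P_jX_{t_j}]$ and $b_j^+=\E[\one_{\G_j}X_{t_{j+1}}^\top P_jX_{t_{j+1}}]$. Then $b_0=0$ and $b_j^+\leq b_j/4+45p/(2\gamma)$. Since $Q_{j+1}\preceq Q_j$, Lemma \ref{bode}(ii) gives $b_{j+1}\leq2b_j^+$. Hence $b_j\leq90p/\gamma$ and $b_j^+\leq45p/\gamma$.

The event $\G_*$ is determined at time $t_{\nu+1}$. So, by \eqref{drift}, the random variable
\[
\Xi=\sum_{j<J}\one_{\G_j}\int_{t_j}^{t_{j+1}}\|U_t\|^2dt+\one_{\G_*}\int_{t_{\nu+1}}^{t_{\nu+1}+\tau+\ell}\|U_t\|^2dt
\]
satisfies
\[
\E\,\Xi\leq2J\Big(\frac{135p}\gamma+45pL\Big)+2\big(3\hh(A_*)+C_0\big)(\tau+\ell)\leq C\Big(p^8+\frac{(1+\hh(A_*))p}{\varepsilon^2}\Big).
\]
With probability at least $0.95$ we have $\Xi\leq20\,\E\,\Xi$. Under (a)--(e), the total energy equals $\Xi$ by Step 2. The failure probabilities add up to at most $1/10$.\hfill$\blacksquare$

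\subsection{Proof of Theorem \ref{main} and Remarks \ref{modes} and \ref{generic}}
Let $m=\min\{\lfloor2h\rfloor,\lfloor(p+1)/2\rfloor\}$, so that $m\geq\max\{2,h/2\}$. For every rank-$m$ projection $\Pi$, the matrix $\Pi-I/2$ belongs to $\mathcal A(h)$. The rescaling in Remark \ref{units} turns it into $2\Pi-I$, preserves the budget, and doubles the error. By Theorem \ref{converse}, a successful experiment has
\[
9/10\leq2C\varepsilon\sqrt{1+\en/(mp)} .
\]
For $\varepsilon\leq c$ this forces $\en\geq c\,hp/\varepsilon^2$. In the open-loop case, the same argument gives $\en\geq c\,p^2/\varepsilon^2$.

For the first upper bound in \eqref{fbrate}, run the policy of Theorem \ref{achieve}. Switch the input off when the policy stops, or when the energy reaches twice the bound of that theorem with $h$ in place of $\hh(A_*)$. The budget then holds on every path, and the cap is not reached on the successful event. As $h\geq1$, the bound follows.

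The input of Section \ref{oldesign} has energy $2\kappa^2\sum_j\|g_j\|^2$, whose mean is $8\kappa^2p^2$. Replace it with zero if its energy exceeds $800\kappa^2p^2$, which has probability at most $0.01$. Lemma \ref{openloop} with $\kappa=C/\varepsilon$ gives $\en_{\rm fb}\leq\en_{\rm ol}\leq Cp^2/\varepsilon^2$. This proves Theorem \ref{main}.

The class in Remark \ref{modes} is contained in $\mathcal A(k)$, and it contains the hard instances with $m=\min\{k,\lfloor(p+1)/2\rfloor\}$. So both arguments apply to it.

For Remark \ref{generic}, subtracting a small positive definite matrix from $\Pi-I/2$ makes its eigenvalues distinct without leaving $\mathcal A(h)$. For a fixed experiment, the relative entropy between the laws under $A$ and $A'$ is $\frac12\E_A\int_0^{T_0}\|(A-A')X_t\|^2dt$, which tends to zero as $A'\to A$. Success with accuracy $\varepsilon$ on the perturbed matrices thus implies success with accuracy $2\varepsilon$ on the hard instances.\hfill$\blacksquare$

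\section{Conclusion and Future Work}

Instability imposes an energy cost on identification that no amount of observation time removes. At high accuracy, the minimax cost is of order $hp/\varepsilon^2$. It is attained by keeping the system stable with nearly the least possible power and letting the noise provide the excitation. Open-loop experiments pay as if all the modes were unstable.

Several cases are not settled here. The term $p^8$ has not been optimized, and for $h$ much smaller than $p$ and $\varepsilon$ much larger than $p^{-7/2}$ there is a gap in \eqref{fbrate}. We also do not determine the rate for $0<h<1$. Finally, for underactuated systems the least stabilizing power depends on more than the spectrum, and it would be interesting to know whether it still governs the cost of learning.

\begin{thebibliography}{99}
\bibitem{source} R. Sadeghi Hafshejani and M. K. Shirani Faradonbeh, ``On the effect of instability on learning continuous-time linear control systems,'' arXiv:2409.11327, 2024.
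\bibitem{followup} R. Sadeghi Hafshejani and M. K. Shirani Faradonbeh, ``A comprehensive analysis of learning-based control policies for stochastic continuous-time systems,'' arXiv:2612.02657, 2026.
\bibitem{nielsen} B. Nielsen, ``Singular vector autoregressions with deterministic terms: Strong consistency and lag order determination,'' working paper, Nuffield College, Oxford, 2008.
\bibitem{phillips} P. C. B. Phillips and T. Magdalinos, ``Inconsistent VAR regression with common explosive roots,'' \emph{Econometric Theory}, vol. 29, pp. 808--837, 2013.
\bibitem{sarkar} T. Sarkar and A. Rakhlin, ``Near optimal finite time identification of arbitrary linear dynamical systems,'' in \emph{Proc. ICML}, 2019.
\bibitem{ftm} M. K. Shirani Faradonbeh, A. Tewari, and G. Michailidis, ``Finite time identification in unstable linear systems,'' \emph{Automatica}, vol. 96, 2018.
\bibitem{basak} G. K. Basak and P. Lee, ``Asymptotic properties of an estimator of the drift coefficients of multidimensional Ornstein--Uhlenbeck processes that are not necessarily stable,'' arXiv:0805.4535, 2008.
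\bibitem{bombois} X. Bombois, G. Scorletti, M. Gevers, P. M. J. Van den Hof, and R. Hildebrand, ``Least costly identification experiment for control,'' \emph{Automatica}, vol. 42, 2006.
\bibitem{wagenmaker} A. Wagenmaker and K. Jamieson, ``Active learning for identification of linear dynamical systems,'' in \emph{Proc. COLT}, 2020.
\bibitem{ito} K. Ito and A. Proutiere, ``Optimal centered active excitation in linear system identification,'' arXiv:2604.05518, 2026.
\bibitem{chatz} N. Chatzikiriakos, K. Jamieson, and A. Iannelli, ``High effort, low gain: Fundamental limits of active learning for linear dynamical systems,'' arXiv:2509.11907, 2025.
\bibitem{hu} Y. Hu, A. Wierman, and G. Qu, ``On the sample complexity of stabilizing LTI systems on a single trajectory,'' arXiv:2202.07187, 2022.
\bibitem{looze} J. S. Freudenberg and D. P. Looze, ``Right half plane poles and zeros and design tradeoffs in feedback systems,'' \emph{IEEE Trans. Autom. Control}, vol. 30, 1985.
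\bibitem{braslavsky} J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, ``Feedback stabilization over signal-to-noise ratio constrained channels,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.
\bibitem{karatzas} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.
\bibitem{ays} Y. Abbasi-Yadkori and C. Szepesv\'ari, ``Regret bounds for the adaptive control of linear quadratic systems,'' in \emph{Proc. COLT}, 2011.
\bibitem{cohen} A. Cohen, T. Koren, and Y. Mansour, ``Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret,'' in \emph{Proc. ICML}, 2019.
\bibitem{gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Proc. NIPS}, 2011.
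\bibitem{vanloan} C. Van Loan, ``The sensitivity of the matrix exponential,'' \emph{SIAM J. Numer. Anal.}, vol. 14, 1977.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\section{Appendices}

\subsection{Organization of the Appendices}
The lemmas are proved in the order in which they were stated. In the proofs of Lemmas \ref{posterior} and \ref{trace}, we put $n=p-m$ and work with laws of the seed and the path on $[0,T]$. We let $\QQ$ be the law under which $Y$ is a Wiener process independent of the seed. This corresponds to the dynamics matrix $I$ and no input. Under every law, $U$ and $v$ denote the same functionals of the seed and the path, whether or not the input is applied.

\subsection{Proof of Lemma \ref{posterior}}
By \eqref{dY} and Girsanov's theorem, the log-likelihood of $\Pi$ relative to $\QQ$ is
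\[
\int_0^T(U_t-2\Pi^\perp X_t)^\top dY_t-\frac12\int_0^T\|U_t-2\Pi^\perp X_t\|^2dt .
\]
Since $dX_t=X_tdt+dY_t$ and $dv_t=(U_t-v_t)dt$, It\^o's formula gives
\begin{align}
-2\int_0^TX_t^\top\Pi^\perp dY_t-2\int_0^T\|\Pi^\perp X_t\|^2dt&=nT-\|\Pi^\perp X_T\|^2,\label{ito}\\
\int_0^TU_t^\top\Pi^\perp X_tdt&=v_T^\top\Pi^\perp X_T-\int_0^Tv_t^\top\Pi^\perp dY_t .\nonumber
\end{align}
Up to terms that do not depend on $\Pi$, the log-likelihood is therefore
\[
-\|\Pi^\perp y_T\|^2+\|\Pi^\perp v_T\|^2-2\int_0^Tv_t^\top\Pi^\perp dY_t .
\]
Substituting $\Pi^\perp=I-\Pi$ and again dropping such terms leaves $\|\Pi y_T\|^2+\ip{\Pi}{H_T}$. Bayes' formula completes the proof.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{smallball}}
Let $e_1,\dots,e_{p-1}$ be an orthonormal basis of the orthogonal complement of $y$. All sums below run over the matrices $\Omega=e_ie_j^\top-e_je_i^\top$ with $i<j$. For a smooth function $f$ of $\Pi$, define
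\[
D_\Omega f(\Pi)=\frac d{d\theta}f\big(e^{\theta\Omega}\Pi e^{-\theta\Omega}\big)\Big|_{\theta=0}.
\]
Then $D_\Omega\Pi=[\Omega,\Pi]$ and $D_\Omega^2\Pi=\Omega^2\Pi-2\Omega\Pi\Omega+\Pi\Omega^2$. Direct multiplication gives
\[
\sum\Omega^2=-(p-2)\Theta,\qquad\sum\Omega\Pi\Omega=\Theta\Pi\Theta-\tr(\Theta\Pi)\Theta .
\]
Hence $\sum D_\Omega^2\Pi=-\Gamma$. Applying $\sum D_\Omega^2$ to the constant $\|\Pi\|_F^2=m$ shows that
\[
\ip{\Gamma}{\Pi}=\sum\|D_\Omega\Pi\|_F^2\geq0 .
\]

Since $\Omega y=0$, we have $D_\Omega\|\Pi y\|^2=0$. So the derivative of the log-density is $s_\Omega=\ip{D_\Omega\Pi}{H}$. The uniform distribution is rotation invariant, and therefore
\begin{equation}\label{ibp}
\E[D_\Omega f]=-\E[f s_\Omega].
\end{equation}
Taking $f=s_\Omega$ and summing gives $\sum\E s_\Omega^2=\E\ip{\Gamma}{H}$, which is thus nonnegative.

Now put $Z=\Pi-\widehat\Pi$ and $\psi=(\rho^2+\|Z\|_F^2)^{1/2}$. Then
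\[
D_\Omega\psi=\ip{Z}{D_\Omega\Pi}/\psi=\tr(\Omega[\Pi,Z])/\psi .
\]
The matrices $\Omega/\sqrt2$ are orthonormal, and $[\Pi,Z]=\Pi Z\Pi^\perp-\Pi^\perp Z\Pi$ has Frobenius norm at most $\|Z\|_F$. Bessel's inequality gives $\sum(D_\Omega\psi)^2\leq2$. Differentiating once more and using the Cauchy--Schwarz inequality,
\[
\sum D_\Omega^2\psi=\frac{\ip{\Gamma}{\Pi}-\ip{Z}{\Gamma}}{\psi}-\frac{\sum\ip{Z}{D_\Omega\Pi}^2}{\psi^3}\geq\frac{\rho^2\ip{\Gamma}{\Pi}}{\psi^3}-\|\Gamma\|_F .
\]
On the other hand, \eqref{ibp} with $f=D_\Omega\psi$ gives
\[
\E\sum D_\Omega^2\psi=-\E\sum s_\Omega D_\Omega\psi\leq\sqrt{2\,\E\ip{\Gamma}{H}} .
\]
Finally, $\rho^2/\psi^3\geq1/(2^{3/2}\rho)$ whenever $\|Z\|_F\leq\rho$.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{trace}}
Let $\mathbb M$ be the law of the data, averaged over $\Pi$. Let $\mathbb M_0$ be the corresponding law when the input is not applied. For each $\Pi$, the relative entropy between the laws with and without input is $\frac12\E\int\|U_t\|^2dt\leq\en/2$. By convexity, $\mathrm{KL}(\mathbb M\|\mathbb M_0)\leq\en/2$.

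We first show that $\Lambda=d\mathbb M_0/d\QQ$ has a moment of order greater than one that stays bounded as $T\to\infty$. By \eqref{ito}, $\Lambda$ is the average over $\Pi$ of $\exp(nT-\|\Pi^\perp X_T\|^2)$. For a unit vector $x$, the variable $\|\Pi^\perp x\|^2$ has the Beta$(n/2,m/2)$ distribution. In this proof only, $\Gamma(\cdot)$ denotes the gamma function, and we put $g=\Gamma(p/2)/\Gamma(m/2)$. Since $m\geq2$, the Beta density at $b$ is at most $g\,b^{n/2-1}/\Gamma(n/2)$. Integrating over $b>0$ gives
\[
\Lambda\leq g\,e^{nT}\|X_T\|^{-n}.
\]
Under $\QQ$, the variable $\|X_T\|^2/(e^{2T}-1)$ has the gamma distribution with shape $p/2$ and unit scale. Let $\alpha=1+m/(2n)$, so that $p-\alpha n=m/2$. Then
\[
\limsup_{T\to\infty}\E_\QQ\Lambda^\alpha\leq g^\alpha\frac{\Gamma(m/4)}{\Gamma(p/2)}=g^{\alpha-1}\frac{\Gamma(m/4)}{\Gamma(m/2)}\leq2\,(p/2)^{m/4}.
\]
The last step uses $g\leq(p/2)^{n/2}$, and $\Gamma(m/4)\leq2\Gamma(m/2)$ for integers $m\geq2$. In particular, $\log\|\Lambda\|_{L^\alpha(\QQ)}\leq mp$ for all large $T$.

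Let $\Phi=-\int_0^Tv_t^\top dY_t$. Under $\QQ$, this is the terminal value of a martingale whose quadratic variation is at most $\en$. So $\E_\QQ e^{\theta\Phi}\leq e^{\theta^2\en/2}$ for all $\theta$. The exponent conjugate to $\alpha$ is $\alpha'=1+2n/m\leq2p/m$. The variational inequality for relative entropy, followed by H\"older's inequality, gives for $\theta>0$ and large $T$
\[
\theta\,\E_{\mathbb M}\Phi\leq\mathrm{KL}(\mathbb M\|\mathbb M_0)+\log\E_\QQ\big[\Lambda e^{\theta\Phi}\big]\leq\frac\en2+mp+\frac{\alpha'\theta^2\en}2 .
\]
With $\theta=m/p$, the right-hand side is at most $2\en+mp$.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{selfnorm}}
We recall the argument of \cite{aps,source}, since we apply it in closed loop. Fix a unit vector $w$ and let $N_t=\int_0^tZ_s\,w^\top dW_s$. For each $\theta\in\R^p$, the process $\exp(\theta^\top N_t-\frac12\theta^\top(\overline V_t-V)\theta)$ is a nonnegative supermartingale starting at one. Averaging over $\theta\sim\mathcal N(0,V^{-1})$ shows that the same holds for
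\[
(\det V/\det\overline V_t)^{1/2}\exp\big(\tfrac12\|\overline V_t^{-1/2}N_t\|^2\big).
\]
By the maximal inequality, the probability that this process ever exceeds $5^p/\delta$ is at most $\delta/5^p$. Take a union bound over a $1/2$-net of the unit sphere with at most $5^p$ points $w$. The operator norm is at most twice the maximum over the net.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{bode}}
Write $\Delta=A_*-\widehat A$. Validity implies
\begin{equation}\label{cross}
\pm(\Delta^\top P+P\Delta)\preceq\eta P^2+\eta^{-1}\Delta^\top\Delta\preceq\eta(P^2+Q).
\end{equation}

\subsubsection{Part (i)}
We have $\|\widehat A\|\leq1+\eta\sqrt K=3$. Testing \eqref{riccati} on a top eigenvector of $P$ gives $\|P\|^2\leq8\|P\|+1600$, so $\|P\|\leq45$. Equation \eqref{riccati} can be rewritten as
\begin{equation}\label{identity}
-(F^\top P+PF)=P^2+Q+2\gamma P-(\Delta^\top P+P\Delta).
\end{equation}
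Together with \eqref{cross}, this gives \eqref{lyap}. Testing \eqref{lyap} on an eigenvector of $F$ gives the bound on the real parts.

\subsubsection{Part (ii)}
Let $\mathcal R(\cdot)$ be the left-hand side of \eqref{riccati} for the pair $(\widehat A',Q')$, and let $\Delta'=A_*-\widehat A'$. Since $Q'\preceq Q$, the bound \eqref{cross} also holds with $\Delta'$ in place of $\Delta$. As $\widehat A'=\widehat A+\Delta-\Delta'$, we get
\[
\mathcal R(2P)\preceq2(P^2-Q)+4\eta(P^2+Q)-4P^2+Q\preceq0 .
\]
Let $G=\widehat A'+\gamma I-2P$. Then $2(G^\top P+PG)=\mathcal R(2P)-4P^2-Q'\prec0$, so $G$ is stable. Since $\mathcal R(P')=0$, the difference $D=2P-P'$ satisfies
\[
G^\top D+DG=\mathcal R(2P)-D^2\preceq0 .
\]
Hence $D\succeq0$.

\subsubsection{Part (iii)}
For $\omega\in\R$, let $R=R(\omega)=(i\omega I-F)^{-1}$. We use
\[
F\Sigma+\Sigma F^\top=-I,\qquad\Sigma=\frac1{2\pi}\int_\R RR^*d\omega,\qquad -R^*(F^\top P+PF)R=PR+R^*P .
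\]
Inequality \eqref{lyap} has three consequences:
\begin{equation}\label{three}
\tr(P^2\Sigma)\leq\frac{\tr P}{1-\eta},\qquad\tr(P\Sigma)\leq\frac p{1-\eta},\qquad\|PR\|\leq\frac2{1-\eta}.
\end{equation}
The first follows by taking the inner product with $\Sigma$. For the second, multiply on both sides by $P^{-1}$ to get $FP^{-1}+P^{-1}F^\top\preceq-(1-\eta)I$, which implies $P^{-1}\succeq(1-\eta)\Sigma$. The third follows from $(1-\eta)R^*P^2R\preceq PR+R^*P$.

Consider the sensitivity function $S=(i\omega I-A_*)R=I-PR$, and put $Q_1=2Q+2\gamma P$. By \eqref{identity} and \eqref{cross},
\begin{equation}\label{allpass}
S^*S=I-R^*\big(-F^\top P-PF-P^2\big)R\succeq I-R^*(Q_1+\eta P^2)R .
\end{equation}
The hypothesis and \eqref{three} give $\tr(Q_1\Sigma)\leq5\gamma p$.

Let $\lambda_j$ and $\mu_j$ be the eigenvalues of $A_*$ and $F$, and let
\[
f(\omega)=-\log\det(S^*S)=\sum_{j=1}^p\log\frac{|i\omega-\mu_j|^2}{|i\omega-\lambda_j|^2}.
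\]
This function has only logarithmic singularities, and it is $O(\omega^{-2})$ at infinity by the equality in \eqref{allpass}. So it is integrable. Recall that $\int_\R\log(1+a^2/\omega^2)d\omega=2\pi|a|$. Integrating term by term over symmetric intervals, we obtain Bode's identity
\begin{equation}\label{bodeint}
\frac1{2\pi}\int_\R f\,d\omega=\sum_j|\Re\mu_j|-\sum_j|\Re\lambda_j|=\tr P-2\hh(A_*).
\end{equation}
The last equality uses $\sum_j|\Re\mu_j|=\tr P-\tr A_*$ and $\sum_j|\Re\lambda_j|=2\hh(A_*)-\tr A_*$.

We split the integral at the set $\mathcal B=\{\omega:\tr(R^*Q_1R)>1/4\}$. By Markov's inequality, its length satisfies $|\mathcal B|\leq40\pi\gamma p=40\pi p^{-3/2}$.

Outside $\mathcal B$, the matrix $R^*(Q_1+\eta P^2)R$ has norm at most $1/4+4\eta/(1-\eta)^2\leq1/2$. Since $-\log(1-x)\leq2x$ on $[0,1/2]$, relations \eqref{allpass} and \eqref{three} give
\[
\frac1{2\pi}\int_{\R\setminus\mathcal B}f\,d\omega\leq2\tr(Q_1\Sigma)+2\eta\tr(P^2\Sigma)\leq10\gamma p+\frac2{19}\tr P .
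\]
On $\mathcal B$, we use $|\mu_j-\lambda_j|\leq47$ and $\log(1+x)\leq3x^{1/3}$ to get
\[
f(\omega)\leq2\sum_j\log\Big(1+\frac{47}{|\omega-\Im\lambda_j|}\Big)\leq C\sum_j|\omega-\Im\lambda_j|^{-1/3}.
\]
The integral of each summand over a set of given length is largest for the interval centered at $\Im\lambda_j$. Hence $\int_{\mathcal B}f\,d\omega\leq Cp|\mathcal B|^{2/3}\leq C$.

Substituting both bounds into \eqref{bodeint} yields $\frac{17}{19}\tr P\leq2\hh(A_*)+C$.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{mixing}}
The strictly triangular part of a Schur form of $F$ has norm at most $92$. The Schur bound for the matrix exponential \cite{vanloan} therefore gives
\[
\|e^{Ft}\|\leq e^{-\gamma t}\sum_{k<p}\frac{(92t)^k}{k!}\leq p\,(184/\gamma)^pe^{-\gamma t/2}\leq Me^{-\gamma t/2}
\]
for large $C_1$. In particular, $\Sigma\preceq(M^2/\gamma)I$, and $\|e^{Ft}\|\leq M^{-9}$ for $t\geq\tau$. Testing $F\Sigma+\Sigma F^\top=-I$ on an eigenvector of $\Sigma$ gives $\Sigma\succeq I/92$.

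Let $\xi$ be the stationary solution driven by the same noise, with an independent initial state $\xi_0\sim\mathcal N(0,\Sigma)$. For a unit vector $x$, the process $x^\top\Sigma^{-1/2}\xi_t$ has variance one. Its autocovariance at lag $t\geq0$ has absolute value at most $\min\{1,10M^2\gamma^{-1/2}e^{-\gamma t/2}\}$, and the integral of this bound over $t\geq0$ is at most $2\tau$. So the covariance operator of the process on $[\tau,\tau+s]$ has trace $s$ and norm at most $4\tau$. Bernstein's inequality for weighted sums of independent $\chi^2$ variables \cite{vershynin} gives
\[
\PP\Big(\Big|\int_\tau^{\tau+s}(x^\top\Sigma^{-1/2}\xi_t)^2dt-s\Big|>\frac s8\Big)\leq2e^{-cs/\tau}.
\]
Take a union bound over a $1/4$-net with at most $9^p$ points. Except with probability $2\cdot9^pe^{-cs/\tau}$, the integral then lies in $[3s/4,5s/4]$ for all unit vectors $x$.

By Markov's inequality, $\|\xi_0\|\leq M^5$ except with probability $p/(\gamma M^8)\leq1/M$. In that case, for $t\geq\tau$,
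\[
\|\Sigma^{-1/2}(Z_t-\xi_t)\|=\|\Sigma^{-1/2}e^{Ft}(Z_0-\xi_0)\|\leq20M^{-4}\leq1/10 .
\]
The triangle inequality in $L^2[\tau,\tau+s]$ completes the proof.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{openloop}}
The functions $\varphi_j$ and their conjugates are orthonormal on $[0,N]$. Hence the vectors $w_j=\int_0^N\overline{\varphi_j}\,dW_t$ are independent standard complex Gaussians. Let $\mathbf W$ be the matrix with these columns. Then $\mathbf Y=A_*\mathbf X+\mathbf W$, so the estimation error is at most $\|\mathbf W\|/\sigma_{\min}(\mathbf X)$.

Let $R_j=(i\omega_jI-A_*)^{-1}$. Since $2\pi<\omega_j\leq4\pi$, its singular values lie in $[1/14,1/5]$. Integration by parts shows that the $j$th column of $\mathbf X$ is
\[
R_j(\kappa g_j+w_j)-R_jX_N/\sqrt N .
\]
Let $\mathbf Z$ be the matrix whose columns are the first terms. These columns are independent Gaussian vectors with covariance at most $\kappa^2I$. So, for an absolute constant $C_4\geq1$, we have $\|\mathbf Z\|\leq C_4\kappa\sqrt p$ and $\|\mathbf W\|\leq C_4\sqrt p$ with probability at least $0.98$ \cite{vershynin}.

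By Cramer's rule, every row of $\mathbf X-\mathbf Z$ has the form $\big(q(i\omega_j)/\det(i\omega_jI-A_*)\big)_{j\leq N}$ for a polynomial $q$ of degree less than $p$. These rows lie in a deterministic space of dimension at most $p$. So there is a deterministic $N\times3p$ matrix $O$, with orthonormal columns, such that $\mathbf XO=\mathbf ZO$. In particular, $\sigma_{\min}(\mathbf X)\geq\min_{\|x\|=1}\|x^*\mathbf ZO\|$.

For a unit vector $x\in\mathbb C^p$, the vector $x^*\mathbf ZO$ is a circular Gaussian in $\mathbb C^{3p}$ with covariance at least $(\kappa/14)^2I$. Bounding its density by its maximum gives, for $0<\theta<1$,
\[
\PP\big(\|x^*\mathbf ZO\|\leq2\theta\kappa\sqrt p\big)\leq\frac{(784\,\theta^2p)^{3p}}{(3p)!}\leq(C\theta)^{6p}.
\]
The unit sphere of $\mathbb C^p$ has a $(\theta/C_4)$-net with at most $(3C_4/\theta)^{2p}$ points. For a small absolute constant $\theta$, the union bound over this net is at most $0.01$. Outside these exceptional events, $\sigma_{\min}(\mathbf X)\geq\theta\kappa\sqrt p$, and the error is at most $C_4/(\theta\kappa)$.\hfill$\blacksquare$

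\end{document}
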